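# A Short Proof of the Saddle-Point Reformulation of Optimization Problems With Logical Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas, Cory-Wright, and Pauphilet reformulated convex problems with logical constraints and a big-$M$ or ridge regularizer as mixed-integer saddle-point problems. Their proof assumes strong duality for feasible subproblems and treats infeasible ones separately. We prove their theorem by minimizing a quadratic penalty and reading the dual vector off the residual. One argument covers both regularizers, feasible and infeasible subproblems, and the perspective relaxation. It uses only compactness and the definition of convexity. For closed objectives, it removes the strong duality assumption. It also fills a gap in the original treatment of infeasible subproblems, where closedness cannot be omitted.

## 1. Introduction

Network design, unit commitment, portfolio selection, and sparse regression all involve continuous variables which must vanish unless a binary variable switches them on. Bertsimas, Cory-Wright, and Pauphilet [3] solve such problems with a common cutting-plane method. The method rests on their main theorem [3, Theorem 2.5], which expresses the optimal continuous cost as a maximum of affine functions of the binary variables.

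In this note, we prove that theorem directly, without a duality theorem or a separating hyperplane.

### 1.1. Problem Formulation and Main Contributions

Let $\mathcal Z\subseteq\{0,1\}^n$ and $c\in\mathbb R^n$, and let $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be convex and finite somewhere. The problem of interest is

$$
\min_{z\in\mathcal Z}\ c^\top z+f(z),\qquad f(z):=\inf_x\big\{g(x)+\Omega(x):\ x_i=0\text{ if }z_i=0\big\}.\tag{1.1}
$$

Here $\Omega(x)=\sum_i\omega(x_i)$ is one of two regularizers, with $M,\gamma>0$:

- **Big-$M$:** $\omega(t)=0$ if $|t|\le M$ and $\omega(t)=+\infty$ otherwise. We set $\Omega^\star(\beta):=M|\beta|$.
- **Ridge:** $\omega(t)=t^2/(2\gamma)$. We set $\Omega^\star(\beta):=\gamma\beta^2/2$.

With $h(\alpha):=\inf_v\{g(v)-\alpha^\top v\}$, the saddle-point problem is

$$
\min_{z\in\mathcal Z}\ \sup_{\alpha\in\mathbb R^n}\ c^\top z+q_z(\alpha),\qquad q_z(\alpha):=h(\alpha)-\sum_{i=1}^n z_i\,\Omega^\star(\alpha_i).\tag{1.2}
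$$

The theorem of [3] asserts that (1.1) and (1.2) are equivalent if every subproblem defining $f(z)$, $z\in\mathcal Z$, is infeasible or satisfies strong duality. As in the proof given there, *strong duality* refers to the subproblem written as

$$
\inf_{v,x}\ g(v)+\Omega(x)\quad\text{s.t.}\quad v=\mathrm{Diag}(z)\,x,\tag{1.3}
$$

with the equality constraint dualized.

Our main contribution is an elementary proof of this equivalence. The simplification comes from the infeasible case. The hypothesis gives no help there, so a complete proof needs an argument of its own. The argument we give never uses infeasibility. For closed $g$, it therefore makes both the case distinction and the hypothesis unnecessary.

### 1.2. Background and Literature Review

Our proof connects two lines of work: (a) dual formulations of logical constraints, and (b) penalty proofs of multiplier rules.

*Dual formulations of logical constraints.* The reformulation in [3] extends formulas for sparse regression from [5, 9]. Its proof dualizes (1.3) in the feasible case and invokes weak duality to conclude that the dual is unbounded in the infeasible case. Weak duality does not give this conclusion (Example 2.1(a)). However, a footnote in [3, Section 3.1] observes, for conic problems, that coercivity of the regularizer is the relevant property, and we use that observation. Related cuts for quadratic problems are derived by variational analysis in [11].

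For closed $g$, the equivalence also follows from Fenchel's duality theorem [10, Theorem 31.1, condition (b)], because $\Omega^\star$ is finite everywhere. Thus the absence of a duality gap is a consequence of classical theory, and we do not claim it as a new fact.

*Penalty proofs of multiplier rules.* Obtaining multipliers from the residuals of a quadratic penalty is a classical idea, found in Beltrami [1] and McShane [8]. The closest precedents for our argument are Bertsekas, Ozdaglar, and Tseng [2], who use penalties to derive Fritz John conditions for convex programs, and Korman, McCann, and Seis [7], who use them to prove linear programming duality. We apply this device to (1.1). In this setting the multipliers need not be normalized, bounded, or passed to a limit, which keeps the proof short.

### 1.3. Structure

In Section 2, we delimit the theorem with three examples, prove it, and extend it to fractional $z$. We then compare the available proofs. Section 3 concludes.

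**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{Diag}(z)$ for the diagonal matrix with diagonal $z$. A function is *closed* if it is lower semicontinuous. An infeasible minimization problem has value $+\infty$.

## 2. Framework and Examples

### 2.1. Examples

The following examples show what a correct statement must allow for. The proof does not depend on them.

**Example 2.1.** Let $n=1$, with the big-$M$ regularizer. In each case $g=+\infty$ outside the indicated interval.

(a) *Closedness matters for infeasible subproblems.* Let $g=0$ on $(0,\infty)$, $\mathcal Z=\{0,1\}$, and $c=1$. Then $h(\alpha)=0$ for $\alpha\le0$, and $h(\alpha)=-\infty$ otherwise. The subproblem at $z=0$ is infeasible, and strong duality holds at $z=1$ with multiplier $0$. Yet (1.1) has value $1$, while (1.2) has value $0$. Hence the theorem of [3] tacitly needs a closedness condition when some subproblem is infeasible.

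(b) *Infeasibility need not have a margin.* Let $g(x)=-\log x$ on $(0,\infty)$ and $z=0$. Here $g$ is closed and the subproblem is infeasible, although the domain of $g$ is at distance zero from $\{0\}$. So the infeasible case cannot be settled by strongly separating these two sets.

(c) *Attainment requires a multiplier.* Let $g(x)=-\sqrt x$ on $[0,\infty)$ and $z=0$. Then $f(0)=0$, while $q_0(\alpha)=1/(4\alpha)$ for $\alpha<0$ and $q_0(\alpha)=-\infty$ otherwise. The values agree, but the supremum is not attained. The "max" written in [3] is therefore a supremum, unless strong duality is understood to include an optimal multiplier. We cover both readings.

### 2.2. Penalization to the Rescue

**Theorem 2.2.** *Let $z\in\{0,1\}^n$. The identity*

$$
f(z)=\sup_{\alpha\in\mathbb R^n}\ h(\alpha)-\sum_{i=1}^n z_i\,\Omega^\star(\alpha_i)
$$

*holds in each of the following situations:*

*(a) $g$ is closed, whether or not the subproblem is feasible.*

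*(b) Strong duality holds for (1.3). In this case, any optimal multiplier attains the supremum.*

*If every $z\in\mathcal Z$ satisfies (a) or (b), then Problems (1.1) and (1.2) have the same objective on $\mathcal Z$, and hence the same optimal value and the same optimal $z$.*

Part (a) alone gives the equivalence for closed $g$. Part (b) retains what the hypothesis of [3] says about attainment and about nonclosed $g$. The only case of that hypothesis left out is an infeasible subproblem with nonclosed $g$, where the claim is false in general by Example 2.1(a).

*Proof.* Let $\Omega_z(x):=\Omega(x)$ if $x_i=0$ whenever $z_i=0$, and $\Omega_z(x):=+\infty$ otherwise. Thus $f(z)=\inf(g+\Omega_z)$. For both regularizers, $\min_t\{\omega(t)+\beta t\}=-\Omega^\star(\beta)$, attained at $t=-M\operatorname{sign}\beta$ and $t=-\gamma\beta$ respectively. Therefore

$$
q_z(\alpha)=\inf_{v,x}L_\alpha(v,x),\qquad L_\alpha(v,x):=g(v)+\Omega_z(x)+\alpha^\top(x-v).\tag{2.1}
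$$

This is the Lagrangian dual function of (1.3), in whose Lagrangian each $x_i$ with $z_i=0$ is optimally zero. Part (b) follows.

For (a), let $d:=\sup_\alpha q_z(\alpha)$. Taking $v=x$ in (2.1) gives $d\le f(z)$. To prove $f(z)\le d$, we may assume $d<+\infty$. For $k=1,2,\dots$, define

$$
P_k(v,x):=g(v)+\Omega_z(x)+\tfrac k2\|x-v\|^2 .
$$

*Step 1: $P_k$ has compact sublevel sets.* Fix $v_0$ with $g(v_0)$ finite. As $g$ is closed, $g\ge g(v_0)-C$ on the closed unit ball about $v_0$, for some $C\ge0$. Convexity along rays from $v_0$ then gives $g(v)\ge g(v_0)-C\max\{1,\|v-v_0\|\}$ for all $v$. Also, $\Omega_z(x)\ge a\|x\|^2-b$, with $(a,b)=(1,nM^2)$ for big-$M$ and $(a,b)=(1/(2\gamma),0)$ for ridge. The form $a\|x\|^2+\frac k2\|x-v\|^2$ is positive definite, so it dominates the linear decrease of $g$. Hence the closed function $P_k$ has compact sublevel sets. Since $P_k(v_0,0)$ is finite, $P_k$ attains a finite minimum at some $w_k=(v_k,x_k)$.

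*Step 2: the residual is a dual vector.* Put $\alpha_k:=k(x_k-v_k)$. Take any $w=(v,x)$ with $g(v)+\Omega_z(x)$ finite, and any $s\in(0,1]$. Using the convexity of $g$ and $\Omega_z$ and expanding the square, we obtain

$$
0\le\frac{P_k\big(w_k+s(w-w_k)\big)-P_k(w_k)}{s}\le L_{\alpha_k}(w)-L_{\alpha_k}(w_k)+\frac{ks}{2}\big\|(x-v)-(x_k-v_k)\big\|^2 .
$$

Letting $s\downarrow0$ shows that $w_k$ minimizes $L_{\alpha_k}$. By (2.1),

$$
d\ \ge\ q_z(\alpha_k)\ =\ g(v_k)+\Omega_z(x_k)+k\|x_k-v_k\|^2\ \ge\ P_k(w_k).\tag{2.2}
$$

*Step 3: intersect the sublevel sets.* The sets $\{P_k\le d\}$ are compact by Step 1, nonempty by (2.2), and decreasing in $k$. They therefore share a point $(v,x)$. Since $P_k(v,x)\le d$ for all $k$, we must have $v=x$. Thus $f(z)\le g(x)+\Omega_z(x)\le d$. $\square$

**Remark 2.3.** For closed $g$, the proof constructs a maximizing sequence. If $d':=\sup_k\min P_k$ is finite, Step 3 applies with $d'$ in place of $d$, so $f(z)\le d'$ in all cases. Since $\min P_k$ increases with $k$, (2.2) gives $q_z(\alpha_k)\to f(z)$. In Example 2.1(b), for instance, $\alpha_k=-\sqrt k$ and $q_0(\alpha_k)=1+\frac12\log k\to+\infty$.

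### 2.3. Relationship With Perspective Formulations

In [3, Section 3.4 and Appendix A.2], a second dualization identifies (1.2) with the perspective formulation of Frangioni and Gentile [6]; see also [4, Section 2.2]. Our proof gives this identification directly, and at fractional points as well. For $z\in[0,1]^n$, define $q_z$ by the formula in (1.2).

**Corollary 2.4.** *If $g$ is closed and $z\in[0,1]^n$, then*

$$
\sup_\alpha q_z(\alpha)=\inf_x\Big\{g(x)+\sum_{i:\,z_i>0}z_i\,\omega(x_i/z_i):\ x_i=0\text{ if }z_i=0\Big\}.
$$

*For ridge, the summands are $x_i^2/(2\gamma z_i)$. For big-$M$, they impose $|x_i|\le Mz_i$.*

*Proof.* Let $\Omega_z(x)$ be the displayed sum if $x$ satisfies the logical constraints, and $+\infty$ otherwise. Substituting $x_i=z_it$ shows that (2.1) still holds. Moreover, $\Omega_z$ is closed and convex, $\Omega_z(0)=0$, and $\Omega_z(x)\ge\Omega(x)\ge a\|x\|^2-b$. The proof of Theorem 2.2(a) uses nothing else about $\Omega_z$. $\square$

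### 2.4. Merits of the Different Proofs

The printed argument in [3] takes fewer lines than ours, but it assumes the absence of a duality gap in the feasible case and does not establish it in the infeasible case. The standard way to complete it is Fenchel's theorem. In [10], the required version is proved by separating an epigraph from a hypograph and excluding vertical hyperplanes through relative interiors. It then uses biconjugation, which rests on a further separation argument. Steps 1–3 replace that whole chain, as Table 1 summarizes.

**Table 1.** Ingredients of the three proofs, for closed $g$.

| | Argument in [3] | Via Fenchel's theorem | This note |
|---|---|---|---|
| Strong duality | Assumed | Proved | Proved |
| Infeasible subproblems | Separate case, incomplete | Covered | Covered, no separate case |
| Results used | Lagrangian duality | Separation, relative interiors, biconjugation | Weierstrass's theorem, nested compact sets |
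| Dual vectors | Supplied by the assumption | Obtained by separation | $\alpha_k=k(x_k-v_k)$ |

## 3. Conclusion

The saddle-point reformulation of [3] follows from one inequality, (2.2): the dual value is at least the optimal value of every quadratically penalized subproblem. Regularization makes the sublevel sets of these subproblems compact, so their values increase to $f(z)$. For closed objectives, regularization alone thus makes the reformulation exact, and a constraint qualification is needed only to ensure that the supremum is attained.
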